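\documentclass[11pt, oneside]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{hyperref}
\newcommand\Ex{{\mathbb E}}
\newcommand\Prob{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\C{{\mathbb C}}
\newcommand\cM{{\mathcal M}}
\newcommand\ii{{\mathrm i}}
\newcommand\eps{\varepsilon}
\newcommand\bra[1]{\langle #1 \rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Local Poisson statistics for Dyson's Brownian motion at high temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local statistics of Dyson's Brownian motion with $N$ particles, started from a deterministic configuration, when the inverse temperature $\beta$ tends to zero at an arbitrary rate. Solving the mean-field equation from the initial configuration gives an explicit density $\rho$. We prove that the particles at time $t$ form asymptotically a Poisson process with intensity $\rho$, on every scale that carries a bounded mass of $\rho$ and is small compared with both $\sqrt t$ and a local interaction length. Nothing else is assumed about the initial data, and edges are included. At a bulk point $E$, Poisson statistics hold if and only if $t\rho(E)^2\to\infty$, which means $t\gg N^{-2}$ for a density of order $N$. As applications, the largest eigenvalue of the Gaussian beta ensemble has Gumbel fluctuations whenever $N\to\infty$ and $\beta\to0$, and beta Laguerre processes with $\beta N=2c$ and $\alpha>1/2$, under moment assumptions on the initial data, are locally Poisson at every fixed positive time and energy.
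\end{abstract}

\section{Introduction}

Dyson's Brownian motion with inverse temperature $\beta=2\theta>0$ is the solution of the stochastic differential equations (SDEs)
\begin{equation}\label{DBM}
dx_i(t)=db_i(t)+\theta\sum_{j:j\ne i}\frac{dt}{x_i(t)-x_j(t)},\qquad x_1(t)\le\dots\le x_N(t),
\end{equation}
driven by independent standard Brownian motions $b_i$. For each $\beta>0$ and each initial configuration there is a unique strong solution \cite{CL}. Its analogue on the half line is the beta Laguerre process
\begin{equation}\label{BLP}
d\lambda_i=\sqrt{2\lambda_i}\,db_i+(\alpha-\lambda_i)\,dt+\theta\sum_{j:j\ne i}\frac{2\lambda_i}{\lambda_i-\lambda_j}\,dt,\qquad \alpha>1/2 .
\end{equation}
In the high temperature regime $\beta N\to2c$, the global behavior of both systems is known. The law of large numbers is due to C\'epa and L\'epingle \cite{CL} for \eqref{DBM} and to Trinh and Trinh \cite{TT} for \eqref{BLP}. Fluctuations were studied in \cite{NTT1}, and the limits were described by the Markov--Krein transform in \cite{NTT2}.

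The local behavior at high temperature has been studied in equilibrium. For bounded $\beta N$, beta ensembles are locally Poisson in the bulk \cite{BGP,NT,Lambert} and at the edge \cite{Lambert} (see also \cite{Pakzad}). Poisson and Gumbel limits also appear if one first lets $N\to\infty$ and then $\beta\to0$ \cite{AD1,AD2,DL}. For the regime in between, where $\beta\to0$ and $\beta N\to\infty$, a partial result in the bulk is given in \cite{BGP}, and mesoscopic scales are treated in \cite{DLP}. Out of equilibrium, Dyson \cite{Dyson} predicted that local statistics relax long before the global density does. This is a theorem for fixed $\beta\ge1$ and regular initial data \cite{ESY,LSY}.

The purpose of this paper is to prove Dyson's prediction when $\beta\to0$, with no relation between $\beta$ and $N$. Given deterministic initial data and a time $t>0$, put
\begin{equation}\label{rho}
F_t(z)=\int_{\R+\ii}\frac{e^{-(Z-z)^2/2t}}{\sqrt{2\pi t}}\prod_{i=1}^N(Z-x_i(0))^{-\theta}\,dZ,\qquad
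\rho(y)=\frac1{\pi\theta}\im\frac{F_t'(y)}{F_t(y)} .
\end{equation}
The function $\rho$ is nonnegative and has integral $N$ (Lemma~\ref{lem:flow}). It is the solution at time $t$ of the mean-field equation started from $\sum_i\delta_{x_i(0)}$.

We look at the particles near a point $E$ on a scale $\Delta>0$. Limits are taken along an arbitrary sequence of choices of $N,\beta,t,E,\Delta$ and the initial data. We use two conditions.

\medskip
\textbf{H1.} $\displaystyle \frac{\Delta^2}{t}\to0$ \quad and \quad $\displaystyle\beta\int\frac{\Delta^2}{(y-E)^2+\Delta^2}\,\rho(y)\,dy\to0$.

\medskip
\textbf{H2.} The measures $\Delta\rho(E+\Delta y)\,dy$ converge vaguely to a locally finite measure $\Lambda$.

\medskip\noindent
The second part of \textbf{H1} says that $\Delta$ is small compared with the interaction length, the length at which the weighted number of particles around $E$ reaches the order $1/\beta$. When $\beta N$ is bounded, it follows from the first part, by \eqref{basic} below.

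\begin{theorem}\label{thm:main}
Assume that $\beta\to0$ and that Conditions \textbf{H1} and \textbf{H2} hold. Then $\sum_i\delta_{(x_i(t)-E)/\Delta}$ converges in distribution, for the vague topology, to the Poisson point process with intensity $\Lambda$.

If in addition $\Lambda\neq0$ and $\lim_{A\to\infty}\limsup\int_{E+A\Delta}^\infty\rho=0$, then
\[
\Prob\big(x_N(t)\le E+a\Delta\big)\to e^{-\Lambda((a,\infty))}\qquad\text{whenever }\Lambda(\{a\})=0 .
\]
\end{theorem}

Thus the equation for the global limit also determines the statistics of single particles, even in regions that contain only a bounded number of them. Schematically,
\[
\begin{matrix}
\sum_i\delta_{x_i(0)}&\xrightarrow{\ \text{SDEs \eqref{DBM}}\ }&\sum_i\delta_{x_i(t)}\\[3pt]
\Big\downarrow{\scriptstyle\text{formula \eqref{rho}}}&&\Big\downarrow{\scriptstyle\text{local limit}}\\[3pt]
\rho&\xrightarrow{\ \text{local intensity}\ }&\mathrm{Poisson}(\Lambda).
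\end{matrix}
\]
In the bulk we obtain the exact relaxation time.

\begin{corollary}\label{cor:bulk}
Let $\beta\to0$, and let $C_0>0$ be a constant.
\begin{itemize}
\item[\rm(i)] Assume that $E$ is a bulk point, in the sense that
\begin{equation}\label{bulk}
\frac1\pi\int\frac{r\rho(y)\,dy}{(y-E)^2+r^2}\le C_0\,\rho(E)\qquad\text{for all }0<r\le\sqrt t .
\end{equation}
Then $\sum_i\delta_{\rho(E)(x_i(t)-E)}$ converges to the Poisson process of intensity one if and only if $t\rho(E)^2\to\infty$.
\item[\rm(ii)] Assume that each interval of length $w=\sqrt t+\beta Nt$ contains at most $C_0Nw$ initial points, and that $\rho(E)\ge N/C_0$. Then the same convergence holds if and only if $N^2t\to\infty$.
\end{itemize}
\end{corollary}

The assumption on the initial points in (ii) holds for every configuration if $w$ is bounded below. If the initial points and $(1+\beta N)t$ are bounded, then so is the second moment of $\rho/N$, and the energies with $\rho(E)\ge N/C_0$ carry all but a small fraction of the mass when $C_0$ is large.

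At time $1$, the process started from the origin is the Gaussian beta ensemble, with density proportional to $\prod_{i<j}|x_j-x_i|^\beta\prod_ie^{-x_i^2/2}$ (see \cite{NTT1}). Allez, Bouchaud and Guionnet \cite{ABG} asked how its largest eigenvalue passes from the Gumbel law to the Tracy--Widom laws. The Gumbel law persists as long as $\beta\to0$, however slowly.

\begin{corollary}\label{cor:Gumbel}
Consider the Gaussian beta ensemble with $N\to\infty$ and $\beta\to0$. Let $\rho$ be given by \eqref{rho} with $t=1$ and $x_i(0)=0$, and define $E$ by $\int_E^\infty\rho=1$. Then $\sum_i\delta_{\rho(E)(x_i-E)}$ converges to the Poisson process with intensity $e^{-y}dy$, and
\[
\Pr\big(\rho(E)(x_N-E)\le a\big)\to\exp(-e^{-a}),\qquad a\in\R .
\]
\end{corollary}

Since relaxation is fast, an additional drift has no time to act on the local statistics. This gives the microscopic counterpart of the law of large numbers in \cite{TT}.

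\begin{theorem}\label{thm:Laguerre}
Consider \eqref{BLP} with $\beta=2c/N$, where $c>0$ and $\alpha>1/2$ are fixed. Suppose that the initial data satisfy the moment assumptions of \cite{TT}, recalled in Subsect.~\ref{sec:Laguerre}, and let $\mu_t$ be the limit of the empirical measures. For each $t>0$, the measure $\mu_t$ has a continuous density on $(0,\infty)$. For each $\lambda>0$, as $N\to\infty$, the point process $\sum_i\delta_{N(\lambda_i(t)-\lambda)}$ converges to the homogeneous Poisson process whose intensity is the value of this density at $\lambda$.
\end{theorem}

We do not treat the edges of the Laguerre process, or the Laguerre process with $\beta N\to\infty$.

Let us describe the method. At each time $s\le t$ we apply \eqref{rho} to the current configuration and the remaining time $t-s$. This produces a forecast of the density at time $t$. The forecast is almost a martingale, and we show that it hardly moves until $t-s$ is of order $\Delta^2$. In the remaining time the particles near $E$ behave as independent Brownian motions. Two points need new arguments. First, a direct bound on the quadratic variation loses a factor $\log(\beta N)$, which is too large when $\beta\to0$ slowly. The exact identity \eqref{energy} removes it. Second, at an edge the variance has to be compared with a very small density, which is done in Lemma~\ref{lem:escape}.

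Several ingredients are known. The linearization of the mean-field equation by the Cole--Hopf transformation goes back to \cite{CL,BBCL}; see also \cite{NTT2}. Formula \eqref{generator} is a case of the kernel identities for Calogero--Sutherland operators \cite{HL}. The kernel of Subsect.~\ref{sec:kernel} is a viscous version of Biane's free transition kernel \cite{Biane}. Interpolating along the mean-field flow is a standard device in propagation of chaos \cite{MM}. The last step follows the idea of the Dobrushin--Stone theorem for independent particles \cite{Stone}.

The rest of the paper has three parts. Sect.~2 contains deterministic estimates for the mean-field flow. Theorem~\ref{thm:main} is proved in Sect.~3, and its applications in Sect.~4.

\section{The mean-field flow}

\subsection{Definition of the flow}

Let $\cM$ be the set of finite positive measures on $\R$ with finite second moment. We write $|u|$ for the mass of $u$, and $\bra{u,f}=\int f\,du$. For $z$ in the upper half plane $\C_+$, put
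\[
F[u](z)=\exp\Big(-\int\log(z-x)\,du(x)\Big),\qquad G[u](z)=\int\frac{du(x)}{z-x}=-\frac{F[u]'(z)}{F[u](z)} .
\]
We call $G[u]$ the Stieltjes transform of $u$. Every such transform $G$ satisfies
\begin{equation}\label{Nev}
|G'(z)|\le\frac{|\im G(z)|}{\im z},\qquad
|G(z)-G(\zeta)|\le|z-\zeta|\Big(1+\frac{|z-\zeta|}{\im z}\Big)\frac{|\im G(\zeta)|}{\im\zeta}.
\end{equation}
Let $P_\tau$ be the heat semigroup with generator $\frac12\partial^2$. It acts on $F[u]$ by integration along any horizontal line in $\C_+$, and $P_\tau F[u]$ is entire for $\tau>0$.

For $u=\theta\sum_i\delta_{x_i}$, the function $F=F[u](z)$ satisfies $\partial_{x_i}F=\theta F/(z-x_i)$. Hence
\begin{equation}\label{generator}
\frac12\sum_i\partial_{x_i}^2F+\theta\sum_{i<j}\frac{\partial_{x_i}F-\partial_{x_j}F}{x_i-x_j}=\frac F2\big(G[u]^2-G[u]'\big)=\frac12\partial_z^2F .
\end{equation}
Put $u_s=\theta\sum_i\delta_{x_i(s)}$. By It\^o's formula, $M_s(z)=P_{t-s}F[u_s](z)$ satisfies
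\begin{equation}\label{M}
dM_s(z)=\theta\sum_iP_{t-s}\Big[\frac{F[u_s]}{\cdot-x_i(s)}\Big](z)\,db_i(s).
\end{equation}

\begin{lemma}\label{lem:flow}
For $u\in\cM$ and $\tau>0$ there is a unique $S_\tau u\in\cM$ with $F[S_\tau u]=P_\tau F[u]$. It has mass $|u|$ and second moment at most $\bra{u,x^2}+\tau|u|(1+|u|)$. The function $P_\tau F[u]$ has no zero in $\overline{\C_+}$, so $S_\tau u$ has an analytic density. The maps $S_\tau$ form a semigroup.
\end{lemma}

\begin{proof}
We may assume $u\ne0$. Run \eqref{DBM} up to time $t=\tau$ with $\theta=|u|/N$, where $u_0\to u$ weakly with convergent second moments as $N\to\infty$. For $z\in\C_+$, the quadratic variation in \eqref{M} is $O(N\theta^2)$. Therefore $F[u_\tau](z)\to P_\tau F[u](z)$ in probability. It\^o's formula also gives $\Ex\bra{u_\tau,x^2}\le\bra{u_0,x^2}+\tau|u|(1+|u|)$. So the random measures $u_\tau$ are tight, and any limit is the required measure. Uniqueness holds because $F[v]$ determines $G[v]$, and it implies the semigroup property. Finally, $|F[v](z)|\ge\exp(-\bra{v,\log(1+|z|+|x|)})$ on $\C_+$, which excludes real zeros.
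\end{proof}

We use the same letter for a measure and its density. In this notation $\rho=\theta^{-1}S_tu_0$. The flow commutes with translations, and with the scaling $(x,\tau)\mapsto(ax,a^2\tau)$ that leaves masses unchanged.

\subsection{The response kernel}\label{sec:kernel}

In the rest of this section we fix $u\in\cM$ and $\tau>0$, and write
\[
v=S_\tau u,\qquad F=P_\tau F[u],\qquad G=-F'/F,\qquad \omega(z)=z-\tau G(z).
\]
For $x,y\in\R$ and $F(z)\ne0$, define
\[
K(x,z)=\frac1{F(z)}P_\tau\Big[\frac{F[u]}{\cdot-x}\Big](z),\qquad K(x,y)=\kappa(x,y)-\ii\pi k(x,y),
\]
with $\kappa$ and $k$ real. A prime on $K$, $\kappa$ or $k$ is a derivative in the second variable, and $du$ integrates the first variable. We also put
\[
e_p(z)=e^{(\ii pz-p^2/2)/\tau}\,\frac{F(z+\ii p)}{F(z)}=\exp\Big(\frac\ii\tau\int_0^p\omega(z+\ii q)\,dq\Big),\qquad p\ge0 .
\]

\begin{lemma}\label{lem:kernel}
Let $G_x=G[S_\tau(u+\delta_x)]$. Then
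\begin{equation}\label{ODE}
\tau K'+(\omega-x)K=1,\qquad K(x,z)=\frac1{z-x-\tau G_x(z)},\qquad\int K\,du=G .
\end{equation}
In particular, $K(x,\cdot)$ is the Stieltjes transform of the probability density $k(x,\cdot)$, and $\int k\,du=v$. Moreover, if $F$ has no zero on the upward vertical rays from $z$ and $\zeta$, then
\begin{align}
K(x,z)&=-\frac\ii\tau\int_0^\infty e^{-\ii px/\tau}e_p(z)\,dp,\label{Kint}\\
\int K(x,z)\overline{K(x,\zeta)}\,du&=\frac1\tau-B(z,\zeta),\label{energy}
\end{align}
where
\[
B(z,\zeta)=\frac1{\tau^2}\int_0^\infty\big(2p-\ii(z-\bar\zeta)\big)\,e_p(z)\overline{e_p(\zeta)}\,dp .
\]
\end{lemma}

\begin{proof}
Let $Y=FK(x,\cdot)$. Differentiating the Gaussian kernel gives $\tau Y'+(z-x)Y=F$, which is the first identity in \eqref{ODE}. Since $Y=F[S_\tau(u+\delta_x)]$, we have $K'/K=G-G_x$, and the second identity follows. The third follows from $F[u]G[u]=-F[u]'$. By the second identity, $K(x,\cdot)$ maps $\C_+$ into $-\C_+$ and $K(x,\ii p)\sim1/(\ii p)$, so it is the transform of a probability measure.

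To obtain \eqref{Kint}, integrate the first identity along the vertical ray. For \eqref{energy}, let $b(p)$ be $1/\tau$ minus the left side of \eqref{energy}, evaluated at $(z+\ii p,\zeta+\ii p)$. When we differentiate using \eqref{ODE}, the terms containing $x$ cancel, and
\[
\tau b'(p)=-\ii\big(\omega(z+\ii p)-\overline{\omega(\zeta+\ii p)}\big)\,b(p)+\frac\ii\tau\,(z-\bar\zeta+2\ii p).
\]
Multiply by $e_p(z)\overline{e_p(\zeta)}$ and integrate over $p\ge0$. As $b$ is bounded, this gives $b(0)=B(z,\zeta)$.
\end{proof}

We record some consequences. Let $z\in\overline{\C_+}$ and $\eta=\im z$. Then $|e_p(z)|\le e^{-p^2/2\tau}$, $B(z,z)\ge0$ and $|\im K|\ge\eta|K|^2$. With \eqref{Nev} and the Cauchy--Schwarz inequality, these give
\begin{equation}\label{basic}
\begin{gathered}
|K|\le\frac2{\sqrt\tau},\qquad\int|K|^2du\le\min\Big(\frac1\tau,\frac{|\im G|}\eta\Big),\\
|G|^2\le\frac{|u|}\tau,\qquad|G-G_x|=\frac{|K'|}{|K|}\le\frac1\eta .
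\end{gathered}
\end{equation}
Next, $(\omega-x)^{-1}=K+\tau K'/(\omega-x)$ and $|\omega-x|\ge\eta$. For $\eta>0$ it follows that $|\omega-x|^{-1}\le(1+\tau/\eta^2)|K|$, and then
\begin{equation}\label{subord}
\big|G[u](\omega(z))-G(z)\big|\le\frac\tau{\eta^2}\Big(1+\frac\tau{\eta^2}\Big)|\im G(z)| .
\end{equation}
On the real line $\im\omega=\pi\tau v$. Taking the imaginary part of the first identity in \eqref{ODE}, before and after multiplication by $\bar K$, we get
\begin{equation}\label{real}
k'=v\kappa-\frac{\re\omega-x}\tau\,k,\qquad\quad k=\tau v|K|^2+\tau(\kappa'k-\kappa k').
\end{equation}

\subsection{Local estimates}

Fix $E\in\R$ and put
\[
\eps(r)=r\,|\im G(E+\ii r)|=\int\frac{r^2\,dv(y)}{(y-E)^2+r^2}.
\]
This function is continuous and nondecreasing, and $\eps(0+)=0$. In this subsection $C$ denotes absolute constants.

\begin{lemma}\label{lem:reg}
There is an absolute constant $\eps_*\in(0,1)$ with the following property. If $r\le\sqrt\tau$ and $\eps(r)\le\eps_*$, then $F$ has no zero in the disc $|z-E|\le10r$, and in this disc
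\[
|G(z)-G(E+\ii r)|\le C\eps(r)/r .
\]
\end{lemma}

\begin{proof}
By the semigroup property and scaling we may assume $\tau=r=1$. Let $z_0=E+\ii$, $g_0=G(z_0)$, $\omega_0=z_0-g_0$ and $\eps=\eps(1)$. By \eqref{subord}, $|G[u](\omega_0)-g_0|\le2\eps$. On the cone $\Gamma=\{W:\im W\ge|\re W|/2\}$, inequality \eqref{Nev} then gives $|G[u](\omega_0+W)-g_0|\le C\eps(1+|W|)$. Therefore
\[
F[u](\omega_0+W)=F[u](\omega_0)\,e^{-g_0W+Q(W)},\qquad|Q(W)|\le C\eps(1+|W|^2).
\]
Move the contour in the definition of $F$ to $\omega_0+\partial\Gamma$. This yields
\[
F(z_0+\zeta)=F[u](\omega_0)\,e^{-g_0^2/2-g_0\zeta}\int_{\partial\Gamma}e^{-(W-\zeta)^2/2+Q(W)}\frac{dW}{\sqrt{2\pi}} .
\]
On $\partial\Gamma$ we have $\re W^2=\frac35|W|^2$. So for small $\eps$ the integral is $1+O(\eps)$, uniformly in $|\zeta|\le20$. Cauchy's estimate for its logarithm proves the lemma.
\end{proof}

The next lemma says that a bounded mass cannot concentrate on a small scale.

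\begin{lemma}\label{lem:growth}
There is an absolute constant $\sigma_*\in(0,1)$ such that $r\le\sqrt\tau$ and $\eps(r)\le3$ imply $\eps(\sigma_*r)<\eps_*/4$.
\end{lemma}

\begin{proof}
Assume $r=1$ and $E=0$. By the semigroup property, we may replace $\tau$ by a small number $\tau\le1/4$ of our choice. At $z=\ii$, \eqref{Nev} and \eqref{basic} give $|G_x'|\le|\im G_x|\le4$. Also
\[
|\im K|=(1+\tau|\im G_x|)|K|^2\le2|K|^2,\qquad K'=-(1-\tau G_x')K^2 .
\]
Consequently
\[
\int\frac{k(x,y)\,dy}{(1+y^2)^2}=\frac{|\im K|+\re K'}2\le(\im K)^2+4\tau|K|^2\le4|K|^4+4\tau|K|^2 .
\]
Split $v=\int k\,du$ according to whether $|K(x,\ii)|^2>\tau$ or not, and recall that $\int|K(x,\ii)|^2du\le3$. The first part has density at most $3\tau^{-3/2}$, since $k\le\tau^{-1/2}$. The second part gives mass at most $96\tau$ to $[-1,1]$. Thus
\[
\eps(\sigma)\le3\pi\sigma\tau^{-3/2}+96\tau+6\sigma^2 .
\]
Choose first $\tau$ and then $\sigma$ small.
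\end{proof}

\begin{definition}
A length $r\le\sqrt\tau$ is \emph{admissible} at $E$ if $\eps(r)\le\eps_*$ and either $r=\sqrt\tau$ or $\eps(r)\ge\eps_*/4$. Such a length always exists. For an admissible $r$ we put
\[
R=R(x)=1+\frac r\tau\,\big|x-\re\omega(E+\ii r)\big| .
\]
\end{definition}

\begin{lemma}\label{lem:bounds}
Let $r$ be admissible at $E$, and let $D$ be the disc $|z-E|\le2r$. For $z\in D$ and real $y\in D$,
\begin{gather}
|K(x,z)|+r|K'(x,z)|\le\frac{Cr}{\tau R},\qquad k(x,y)\le\frac{Cr}{\tau R^2},\label{b1}\\
\int\sup_D|K'|^2\,du\le\frac C{\tau^2},\qquad\tau\int|K(x,y)|^2du\ge1-\frac{Cr^2}\tau,\label{b2}\\
\int k'(x,y)^2\,du\le\frac{Cv(y)}{r\tau}.\label{b3}
\end{gather}
\end{lemma}

\begin{proof}
Assume $E=0$ and $r=1\le\tau$. We first show that
\begin{equation}\label{edecay}
|e_p(z)|\le C(1+p)^{-2},\qquad|z|\le9 .
\end{equation}
We have $\log|e_p(z)|=-\tau^{-1}\int_0^p\im\omega(z+\ii q)\,dq$. By Lemma~\ref{lem:reg}, the part of the ray below the real axis contributes $O(1)$. In $\C_+$ we have $\tau^{-1}\im\omega=\tau^{-1}\im z+|\im G|$. If $\tau\le\sigma_*^{-2}$, the first term proves \eqref{edecay}. Otherwise $\eps(1)\ge\eps_*/4$, and Lemma~\ref{lem:growth} gives $\eps(1/\sigma_*)>3$. Then $\eta|\im G(a+\ii\eta)|\ge\frac23\eps(\eta)\ge2$ for $|a|\le9$ and $\eta\ge C$, and \eqref{edecay} follows again.

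By \eqref{edecay}, $|K|\le C/\tau$ and $|B|\le C/\tau^2$ for $|z|,|\zeta|\le9$. With \eqref{energy}, this gives the second bound in \eqref{b2}. The constant $1/\tau$ in \eqref{energy} disappears on differentiation, so $\int|K'|^2du=-\partial_z\partial_{\bar\zeta}B|_{\zeta=z}$. This is at most $C/\tau^2$ for $|z|\le8$ by Cauchy's estimate. The mean value inequality now gives the first bound in \eqref{b2}.

By Lemma~\ref{lem:reg}, $(\omega-x)/\tau=\pm R+O(1)$ on $|z|\le9$, with a sign depending only on $x$, and $v\le C$ on $[-9,9]$. For large $R$, integrate the differential equation in \eqref{ODE} over a horizontal segment of length one, in the direction in which its homogeneous solution decays. We obtain $|K|\le C(e^{-R/2}+R^{-1})/\tau$ for $|z|\le8$. The same argument for the first equation in \eqref{real} gives $k\le C(e^{-R/2}+R^{-2})/\tau$ on $[-7,7]$. With Cauchy's estimate, this proves \eqref{b1}.

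Finally, \eqref{real} and \eqref{b1} give $(k')^2\le CR^2k^2+2v^2|K|^2\le Ck/\tau+Cv|K|^2$. Integration against $u$ yields \eqref{b3}.
\end{proof}

The right side of \eqref{b3} is proportional to the density, but it is not integrable in $\tau$ at infinity. The following lemma supplies the missing power of $\tau$. It says that a small density is produced mostly by points $x$ with large $R(x)$. We write $k_\chi(x)=\int\chi(y)k(x,y)\,dy$.

\begin{lemma}\label{lem:escape}
Let $r$ be admissible at $E$, with $\eps(r)\ge\eps_*/4$. Let $J\subset[E-r,E+r]$ be a closed interval with $\min_Jv\le\eps_*/(8\pi r)$. Let $\chi\in C^1$ be supported in $J$, with $0\le\chi\le1$ and $|\chi'|\le A/r$, where $A\ge1$. Then
\[
\int\frac{k_\chi}R\,du\le CA\,\Big(\frac{r^2}\tau\Big)^{1/3}v(J).
\]
\end{lemma}

\begin{proof}
Assume $E=0$ and $r=1$. Let $y_0$ minimize $v$ on $J$. Then $\im(\omega(\ii)-\omega(y_0))\ge\tau\eps_*/8$. Subtracting the differential equations in \eqref{ODE} at $\ii$ and at $y_0$, with the variable $x$ suppressed in $K$, we find
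\[
(\omega(\ii)-\omega(y_0))K(y_0)=-(\omega(\ii)-x)\big(K(\ii)-K(y_0)\big)-\tau\big(K'(\ii)-K'(y_0)\big).
\]
Since $|\omega(\ii)-x|\le C\tau R$, it follows that $\sup_J|K|\le CR\sup_D|K'|$. The two bounds in \eqref{b2} now show that for $R_0\ge1$ and $y\in J$,
\begin{equation}\label{far}
\tau\int_{R>R_0}|K(x,y)|^2du\ge1-CR_0^2/\tau .
\end{equation}
On the other hand, the second identity in \eqref{real} and an integration by parts give
\[
k_\chi=\tau\int\chi v|K|^2dy+\tau\int(2\chi\kappa'+\chi'\kappa)\,k\,dy .
\]
By \eqref{b1}, the last term is at most $CAR^{-1}\int_Jk\,dy$ in absolute value. Integrate over $\{R>R_0\}$ and use \eqref{far} to get
\[
\int_{R>R_0}k_\chi\,du\ge\bra{v,\chi}-C\Big(\frac{R_0^2}\tau+\frac A{R_0}\Big)v(J).
\]
Since $\int k_\chi\,du=\bra{v,\chi}$, the error term bounds $\int_{R\le R_0}k_\chi\,du$. Also $\int_{R>R_0}k_\chi R^{-1}du\le v(J)/R_0$. Take $R_0=\tau^{1/3}$.
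\end{proof}

\section{Convergence to a Poisson process}

\subsection{The forecast process}

In this section we assume $\theta\to0$, \textbf{H1} and \textbf{H2}. By translation and Brownian scaling we take $E=0$ and $\Delta=1$. For $0\le s\le t$ put
\[
\tau=t-s,\qquad v_s=S_\tau u_s,\qquad\nu_s=v_s/\theta,\qquad G_s=G[v_s],
\]
where $S_0$ is the identity. The process $\nu_s$ is weakly continuous on $[0,t]$, with $\nu_0=\rho$ and $\nu_t=\sum_i\delta_{x_i(t)}$. The symbols $K,\kappa,k$ and $\eps_s(r)$ now refer to the pair $(u_s,\tau)$.

Formula \eqref{M} reads $dM_s=\theta M_s\sum_iK(x_i,z)\,db_i$, and $M_s=F[v_s]$. Hence
\begin{equation}\label{logM}
d\log M_s=\theta\sum_iK(x_i,z)\,db_i-\frac\theta2\Big(\int K^2du_s\Big)ds .
\end{equation}
Differentiation in $z$ gives
\begin{equation}\label{dG}
dG_s=-\theta\sum_iK'(x_i,z)\,db_i+\theta\Big(\int KK'\,du_s\Big)ds .
\end{equation}
On the real line, $\im\log M_s(y)=-\pi v_s((y,\infty))$. So if $g$ is smooth and $g'$ has compact support, \eqref{logM} shows that $X_s=\bra{\nu_s,g}$ satisfies
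\begin{equation}\label{dX}
dX_s=\sum_ih_i\,db_i+a_s\,ds,\qquad h_i=\int g'(y)k(x_i,y)\,dy,\qquad a_s=-\iint g'k\kappa\,dy\,du_s .
\end{equation}

Define the length
\[
\ell=\sup\{r\le\sqrt t:\eps_0(r)\le\eps_*/2\}.
\]
Condition \textbf{H1} says that $t\to\infty$ and $\eps_0(1)\to0$. Since $\eps_0(r)\le r^2\eps_0(1)$ for $r\ge1$, we have $\ell\to\infty$. Let $\sigma$ be the first time at which
\[
\eta\,|G_s(\ii\eta)-G_0(\ii\eta)|=\theta^{1/4}\qquad\text{for }\eta=1\text{ or }\eta=\ell,
\]
and let $\sigma=t$ if there is no such time. For small $\theta$ and $s<\sigma$, the length
\[
r=\min(\ell,\sqrt\tau)
\]
is admissible at $0$ for $v_s$. Indeed $\eps_s(r)\le\eps_s(\ell)\le\eps_*$, and if $r<\sqrt\tau$, then $\ell<\sqrt t$ and $\eps_0(\ell)=\eps_*/2$. Moreover, with $b=\re G_0(\ii)$,
\begin{equation}\label{gamma}
\eps_s(1)\le|G_s(\ii)-b|\le\gamma:=\eps_0(1)+\theta^{1/4}\to0,\qquad s\le\sigma .
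\end{equation}

\begin{lemma}\label{lem:sigma}
$\Prob(\sigma<t)\to0$.
\end{lemma}

\begin{proof}
Let $z=\ii\eta$ with $\eta\in\{1,\ell\}$. For $s<\sigma$ we have
\[
\int|K|^2du_s\le\frac C{\tau+\eta^2},\qquad\int|K'|^2du_s\le\frac C{(\tau+\eta^2)^2}.
\]
For $\tau\le\eta^2$ this follows from \eqref{basic} and $\eps_s(\eta)\le1$. For $\tau\ge\eta^2$ we have $\eta\le r$, and it follows from \eqref{basic} and \eqref{b2}. By \eqref{dG}, the quadratic variation and the total drift of $\eta G_s(\ii\eta)$ on $[0,\sigma]$ are both $O(\theta)$. Doob's inequality completes the proof.
\end{proof}

\subsection{Concentration of the forecast}

From now on, constants may depend on the test functions. A sequence of random variables is called \emph{negligible} if it tends to zero in probability.

\begin{lemma}\label{lem:drift}
For $g\in C_c^\infty$, the variable $\int_0^\sigma|a_s|\,ds$ is negligible. For each bounded interval $J$, the variables $\sup_{s\le\sigma}\nu_s(J)$ are tight.
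\end{lemma}

\begin{proof}
Let $g$ be supported in $[-L,L]$. By \eqref{basic} and \eqref{gamma},
\[
|a_s|\le C\tau^{-1/2}v_s([-L,L])\le C\gamma\tau^{-1/2}.
\]
For $\tau\ge L^2$ and $\ell\ge L$, we integrate by parts and use $|(k\kappa)'|\le|KK'|$. Then \eqref{basic} and \eqref{b2} give $|a_s|\le C\tau^{-3/2}$. Splitting at $\tau=1/\gamma$, we get $\int_0^\sigma|a_s|ds\le C\sqrt\gamma$.

Now take $g\ge1_J$. The process $X_s-\int_0^sa+C\sqrt\gamma$, stopped at $\sigma$, is a nonnegative local martingale. Its initial value is bounded by \textbf{H2}. The maximal inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:conc}
For $g\in C_c^\infty$ and $\epsilon>0$,
\[
\lim_{T\to\infty}\limsup\Prob\big(|X_{t-T}-X_0|>\epsilon\big)=0 .
\]
\end{lemma}

\begin{proof}
Choose a smooth $\chi$, with $0\le\chi\le1$, that equals $1$ on the support of $g$ and is supported in $J=[-L,L]$. Let $T\ge L^2$. By the last two lemmas it suffices to bound $\int_0^{t-T}\sum_ih_i^2\,ds$ on the event that $\sigma=t$ and $\sup_s\nu_s(J)\le n$, where $n$ is fixed. Since $h_i=-\int gk'(x_i,y)\,dy$, the estimates \eqref{b2} and \eqref{b3} give
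\begin{equation}\label{QV}
\sum_ih_i^2\le\frac C\theta\int_J\int(k')^2\,du_s\,dy\le C\min\Big(\frac n{r\tau},\frac1{\theta\tau^2}\Big).
\end{equation}
The range $T\le\tau\le\ell^2$ contributes at most $Cn/\sqrt T$. It remains to show that the contribution of $\tau>\ell^2$ tends to zero.

\underline{The case $\theta\ge\ell^{-3/2}$.} By the second bound in \eqref{QV}, the contribution is at most $C/(\theta\ell^2)\le C\ell^{-1/2}$.

\underline{The case $\theta<\ell^{-3/2}$.} Now $\min_Jv_s\le C\theta n=o(1/\ell)$. So Lemma~\ref{lem:escape} applies with $r=\ell$ and $A=C\ell$, and gives
\begin{equation}\label{escape}
\sum_i\frac{k_\chi(x_i)}{R(x_i)}\le Cn\ell\,(\ell^2/\tau)^{1/3}.
\end{equation}
By \eqref{b1}, $h_i^2\le Ck_\chi(x_i)^2\le C(\ell/\tau)k_\chi(x_i)/R(x_i)$. Hence $\sum_ih_i^2\le Cn(\ell^2/\tau)^{4/3}$. We use this for $\tau\ge\ell^{11}$, and the first bound in \eqref{QV} for $\ell^2<\tau<\ell^{11}$. The contribution is at most $Cn(1+\log\ell)/\ell$. The lemma is proved.
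\end{proof}

\subsection{The last time interval}

Fix $T$. For $s\in[t-T,t]$ we use the shifted positions $y_i=x_i(s)+b\tau$.

\begin{lemma}\label{lem:last}
Let $L>0$ and $\psi\in C_c(\R)$. The following hold uniformly for $t-T\le s<\sigma$.
\begin{itemize}
\item[\rm(i)] $\sup_{x\in\R}|k_\psi(x)-P_\tau\psi(x+b\tau)|\to0$.
\item[\rm(ii)] $\sup_{|x+b\tau|\le L}|G[u_s](x+\ii)-b|\to0$.
\item[\rm(iii)] $\#\{i:|y_i|\le L\}$ is bounded by a tight sequence of random variables.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $z\in\C_+$. By \eqref{Nev} and \eqref{gamma}, $|G_s(z+\ii p)-b|\le C_z\gamma(1+p)$. Therefore
\[
\Big|\frac{M_s(z+\ii p)}{M_s(z)}-e^{-\ii bp}\Big|\le C_z\gamma(p+p^2).
\]
Replacing this ratio by $e^{-\ii bp}$ in \eqref{Kint} gives the Stieltjes transform of the Gaussian law with mean $x+b\tau$ and variance $\tau$. The error is at most
\[
\frac{C_z\gamma}\tau\int_0^\infty e^{-p\im z/\tau}(p+p^2)\,dp\le C_{z,T}\,\gamma .
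\]
The functions $\im(z-\cdot)^{-1}$ span a dense subspace of $C_0(\R)$, so (i) follows.

At $z=\ii$ we have $\omega=\ii-b\tau+O(\gamma)$, and \eqref{subord} gives $G[u_s](\omega)=b+O(\gamma)$. Now \eqref{Nev} implies (ii). For (iii), choose $\psi\ge0$ with $P_\tau\psi\ge2$ on $[-L,L]$ for all $\tau\le T$. By (i), the number in question is eventually at most $\sum_ik_\psi(x_i)=\bra{\nu_s,\psi}$. Apply Lemma~\ref{lem:drift}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first statement it is enough to show that
\begin{equation}\label{goal}
\Ex\prod_i\big(1-g(x_i(t))\big)\to e^{-\bra{\Lambda,g}}
\end{equation}
for all $g\in C_c^\infty$ with $0\le g<1$ \cite[Chapter 4]{Kallenberg}. Take $\chi$ and $J$ as in the proof of Lemma~\ref{lem:conc}. Let $L'$ be large, and let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-L',L']$ and to $0$ outside $[-L'-1,L'+1]$. Its derivatives are bounded independently of $L'$. Put
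\[
g_\tau=P_\tau g,\qquad\varphi=\vartheta\cdot\big(g_\tau+\log(1-g_\tau)\big),\qquad Z_s=-X_s+\sum_i\varphi(y_i).
\]
Then $Z_s\le0$, and $e^{Z_t}$ is the product in \eqref{goal}. By It\^o's formula, the drift of $e^{Z_s}$ is $e^{Z_s}(-a_s+I_s+\Xi_s)$, where
\begin{align*}
I_s&=\theta\sum_{i\ne j}\frac{\varphi'(y_i)}{x_i-x_j}-b\sum_i\varphi'(y_i),\\
\Xi_s&=\sum_i\Big[\big(\tfrac12\varphi''-\partial_\tau\varphi\big)(y_i)+\tfrac12\big(\varphi'(y_i)-h_i\big)^2\Big].
\end{align*}

To bound $I_s$, write $\frac1d=\re\frac1{d+\ii}+\frac1{d(1+d^2)}$ with $d=x_i-x_j$, and symmetrize the second part in $i$ and $j$. This gives
\[
|I_s|\le C\sum_{i:|y_i|\le L'+1}\big|G[u_s](x_i+\ii)-b\big| ,
\]
which is negligible, uniformly in $s$, by Lemma~\ref{lem:last}.

Next, $h_i=g_\tau'(y_i)+o(1)$ by Lemma~\ref{lem:last}(i). On $[-L',L']$ we have
\[
\tfrac12\varphi''-\partial_\tau\varphi=-\frac{(g_\tau')^2}{2(1-g_\tau)^2}=-\tfrac12(\varphi'-g_\tau')^2 .
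\]
So the terms of $\Xi_s$ with $|y_i|\le L'$ have a negligible sum. A term with $L'<|y_i|\le L'+1$ is $O(g_\tau^2+(g_\tau')^2+h_i^2)$, hence at most $Ck_\chi(x_i)^2+o(1)$ in absolute value. A term with $|y_i|>L'+1$ equals $h_i^2/2\le Ck_\chi(x_i)^2$. Since $\sum_ik_\chi(x_i)\le\nu_s(J)$, we obtain, up to a uniformly negligible error,
\[
|\Xi_s|\le C\,\nu_s(J)\sup_{\tau\le T,\ |y|>L'}P_\tau\chi(y).
\]
The supremum tends to zero as $L'\to\infty$. Now stop the bounded process $e^{Z_s}$ at $\sigma$, or when the total variation of its drift after time $t-T$ reaches a given small number. It follows that, for fixed $T$,
\[
\lim_{L'\to\infty}\limsup\big|\Ex e^{Z_t}-\Ex e^{Z_{t-T}}\big|=0 .
\]

At time $t-T$ we have $|\varphi|\le C\vartheta g_T^2\le CT^{-1/2}\vartheta P_T\chi$. By Lemma~\ref{lem:last}, $|Z_{t-T}+X_{t-T}|$ is at most $CT^{-1/2}\nu_{t-T}(J)$ plus a negligible error, with $C$ independent of $L'$ and $T$. Also $X_0\to\bra{\Lambda,g}$. Letting $L'\to\infty$ and then $T\to\infty$, we deduce \eqref{goal} from Lemmas~\ref{lem:drift} and \ref{lem:conc}.

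We turn to the largest particle. Under the additional assumptions, $\Lambda$ is not a multiple of Lebesgue measure. Lemma~\ref{lem:reg} gives $|\rho'|\le C/(\theta\ell^2)$ on $[-\ell,\ell]$, so $\theta\ell^2$ must stay bounded. In particular \eqref{escape} is available. Let $g$ be smooth and nondecreasing, equal to $0$ on $(-\infty,A]$ and to $1$ on $[A+1,\infty)$. Choose $\chi$ equal to $1$ on $[A,A+1]$ and supported in a bounded interval $J$. On the event that $\sigma=t$ and $\sup_s\nu_s(J)\le n$, the bounds \eqref{basic}, \eqref{b1} and \eqref{escape} give
\[
|a_s|\le\frac{C\theta n}{\sqrt\tau}\quad(\tau\le\ell^2),\qquad
|a_s|\le\frac{C\theta n\ell}\tau\min\big(1,\ell(\ell^2/\tau)^{1/3}\big)\quad(\tau>\ell^2).
\]
Thus $\int_0^t|a_s|ds\le C\theta n\ell\log\ell\to0$ on this event. So the nonnegative process $X_s$ is a local martingale up to a negligible drift, and
\[
\Prob(x_N(t)\ge A+1)\le\Prob(X_t\ge1)\le\int_A^\infty\rho+o(1).
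\]
The upper limit of the right side tends to zero as $A\to\infty$. Together with the first statement, this gives the limit law of $x_N(t)$. The proof is complete.
\end{proof}

\section{Applications}

\subsection{The relaxation time in the bulk}

\begin{proof}[Proof of Corollary~\ref{cor:bulk}]
(i) Let $\Delta=1/\rho(E)$, and assume $t/\Delta^2\to\infty$. Condition \eqref{bulk} says that $\eps(r)\le\pi C_0\theta r/\Delta$ for $r\le\sqrt t$, so \textbf{H1} holds. Take $r=\min(\sqrt t,\eps_*\Delta/(\pi C_0\theta))$. Then $r/\Delta\to\infty$, and Lemma~\ref{lem:reg} gives $|\rho'|\le C\rho(E)/r$ on $[E-r,E+r]$. Hence \textbf{H2} holds with $\Lambda$ equal to Lebesgue measure, and Theorem~\ref{thm:main} applies. The converse is Lemma~\ref{lem:necessary} in the appendix.

(ii) It suffices to show that $\sup\rho\le CN$, for then \eqref{bulk} holds with a larger constant and $\rho(E)$ is of order $N$. Let $\rho(y)\ge N$, and let $r$ be admissible at $y$. We have $r\le\sqrt t$, and $\theta\rho(y)\le C/r$ by Lemma~\ref{lem:reg}. So $w'=t/r$ satisfies $w'\ge w/C$. By \eqref{b1}, for some $a\in\R$,
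\[
\rho(y)=\sum_ik(x_i(0),y)\le C\sum_i\frac{w'}{(w'+|x_i(0)-a|)^2}\le CN .\qedhere
\]
\end{proof}

\subsection{Gaussian beta ensembles}

\begin{proof}[Proof of Corollary~\ref{cor:Gumbel}]
Here $\tau=1$ and $u=m\delta_0$ with $m=\theta N$, so $G=mK(0,\cdot)$. By \eqref{ODE}, the function $U=z/2-G$ satisfies
\[
U'+U^2=q,\qquad q(z)=z^2/4-m+1/2 .
\]
It maps $\C_+$ into $\C_+$. On the real line write $U=p+\ii\pi v$. Then
\begin{equation}\label{Riccati}
v'=-2pv,\qquad p'\ge q-p^2 .
\end{equation}
In particular $v>0$. By symmetry, $E>0$ for $N\ge3$. Let $r\le1$ be admissible at $E$, and put $\tilde U(z)=rU(E+rz)$. Lemma~\ref{lem:reg} gives $\tilde U=rp(E)+O(1)$ on $|z|\le10$, and we have $\tilde U'+\tilde U^2=r^2q(E+rz)$. We claim that
\begin{equation}\label{steep}
rp(E)\to+\infty .
\end{equation}

Suppose first that $rp(E)\to-\infty$ along a subsequence. Then $r^2q(E)\to\infty$, so $E>2\sqrt m$. But $|G|\le\sqrt m$ by \eqref{basic}, which forces $p(E)>0$, a contradiction.

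Suppose next that $rp(E)$ is bounded along a subsequence. By \eqref{Riccati}, $v$ varies by a bounded factor on $|y-E|\le9r$. Since $\int_E^\infty v=\theta$, we get $rv=O(\theta)$ there. Also, the polynomial $r^2q(E+rz)$ has bounded coefficients. After passing to a further subsequence, there are two cases.

If $r$ is bounded below, then $E$ and $m$ are bounded. The function $v(E)/m=k(0,E)$ is continuous and positive in $(m,E)\in[0,\infty)\times\R$, being the Gaussian density at $m=0$. Thus $v(E)\ge N\theta/C$, which contradicts $rv=O(\theta)$.

If $r\to0$, then $\im\tilde U(\ii)\ge\eps_*/4$. A subsequence of $\tilde U$ converges on $\C_+\cup\{|z|<9\}$. The limit $V$ is nonconstant, is real on $(-9,9)$, maps $\C_+$ into $\C_+$, and satisfies $V'+V^2=a_0+a_1z$ with real $a_0,a_1$. So $V=Y'/Y$ for a real entire solution of $Y''=(a_0+a_1z)Y$. The function $Y$ has no zeros off the real line. At a real zero $V$ would have residue $1$, which is incompatible with $\im V>0$ on $\C_+$. Thus $V$ is entire, is real on $\R$ and preserves $\C_+$, so it is affine with positive slope. This contradicts the equation, and \eqref{steep} is proved.

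By \eqref{steep}, $p(y)/p(E)\to1$ uniformly on $|y-E|\le r$, and $q(E)/p(E)^2\to1$. Since $q$ increases on $[E,\infty)$, \eqref{Riccati} gives $p\ge\min(p(E),\sqrt{q(E)})$ on this half line. Let $\Delta=1/(2p(E))$. Then $v(E+\Delta y)/v(E)\to e^{-y}$ locally uniformly, and this ratio is eventually at most $e^{-y/2}$ for $y\ge0$. The definition of $E$ now yields $\Delta\rho(E)\to1$. Finally $\Delta\le\Delta/r\to0$ and $\eps(\Delta)\le C\Delta/r$ by Lemma~\ref{lem:reg}, so \textbf{H1} holds. Both parts of Theorem~\ref{thm:main} apply, with $\Lambda(dy)=e^{-y}dy$.
\end{proof}

\subsection{Beta Laguerre processes}\label{sec:Laguerre}

The assumptions of \cite{TT} are that $N^{-1}\sum_i\lambda_i(0)^j\to m_j$ for each $j\ge1$, and that $\sum_jA_j^{-1/(2j)}=\infty$, where
\[
A_0=1,\qquad A_j=\max\{(\alpha+j-1+cj)A_{j-1},\,m_j\}.
\]
It is proved there that the empirical measures and each of their moments then converge in probability, uniformly on bounded time intervals. The limit $\mu_t$ is deterministic, and it is continuous in $t$ together with its moments.

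As in \cite{TT}, the process \eqref{BLP} is defined by $\lambda_i=x_i^2/2$, where $(x_i)$ is a radial Dunkl process of type B. It solves \eqref{DBM}, with $\theta=c/N$, after adding the drift $f_i\,dt$, where
\[
f_i=\frac{\alpha-1/2}{x_i}+\theta\sum_{j:j\ne i}\frac1{x_i+x_j}-\frac{x_i}2 .
\]
Note that $f_i$ is bounded when $x_i$ lies in a compact subset of $(0,\infty)$. Let $\hat\mu_s$ be the image of $\mu_s$ under $\lambda\mapsto\sqrt{2\lambda}$.

\begin{proof}[Proof of Theorem~\ref{thm:Laguerre}]
We keep the original units, and define $u_s$ and $\nu_s=\theta^{-1}S_{t-s}u_s$ as before. Formulas \eqref{logM}--\eqref{dX} hold with $db_i+f_i\,ds$ in place of $db_i$.

\underline{Step 1: the additional drift.} Let $\Phi_s=N^{-1}\sum_i|f_i|$. We have $|f_i|\le f_i+x_i$ and $\sum_if_i\,ds=\sum_i(dx_i-db_i)$. So $\int_{t-\tau}^t\Phi_s\,ds$ is bounded by a variable that converges in probability to
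\[
\phi(\tau)=\bra{\hat\mu_t-\hat\mu_{t-\tau},x}+\int_{t-\tau}^t\bra{\hat\mu_s,x}\,ds ,
\]
and $\phi(\tau)\to0$ as $\tau\to0$.

The mass of $u_s+\delta_x$ is $c+1$, so $|G_x|\le C\tau^{-1/2}$ by \eqref{basic}. Lemma~\ref{lem:reg}, with $r$ a small multiple of $\sqrt\tau$, and Cauchy's estimate give $|G_x'|\le C/\tau$ on $\overline{\C_+}$. By \eqref{ODE} and \eqref{basic},
\begin{equation}\label{Kbounded}
|K'(x,z)|\le C|K(x,z)|^2\le\frac C{\tau+|z-x|^2},\qquad z\in\overline{\C_+}.
\end{equation}
Let $y$ range over a compact subset of $(0,\infty)$, and let $\tau$ be small. For $|x_i-y|\le\tau^{1/3}$, \eqref{real} gives $|k'|\le C\tau^{-2/3}k+C\tau^{-1/2}v_s$. For the other particles, \eqref{Kbounded} gives $|k'|\le C\tau^{-2/3}$, and even $|k'|\le C$ when $x_i$ is outside a fixed neighborhood of the compact set. Therefore
\begin{equation}\label{extra}
\frac1N\sum_i|k'(x_i,y)f_i|\le C\Big(1+\frac{\nu_s(y)}N\Big)\tau^{-2/3}+C\Phi_s .
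\end{equation}

\underline{Step 2: the density.} By the result of \cite{TT} and the explicit formula for $S_\tau$, the function $\nu_{t-\tau}(y)/N$ converges in probability to
\[
w_\tau(y)=c^{-1}S_\tau(c\hat\mu_{t-\tau})(y),
\]
locally uniformly in $(\tau,y)\in(0,t]\times\R$. Take the imaginary part of \eqref{dG} at a real point. As long as $\tau$ is bounded below, \eqref{Kbounded} shows that all terms except the additional drift vanish as $N\to\infty$. So \eqref{extra} gives, for small $\tau_2>\tau_1>0$,
\[
|w_{\tau_1}(y)-w_{\tau_2}(y)|\le C\int_{\tau_1}^{\tau_2}(1+w_\tau(y))\,\tau^{-2/3}d\tau+C\phi(\tau_2).
\]
By Gronwall's inequality, $w_\tau$ stays locally bounded as $\tau\to0$. It then converges locally uniformly on $(0,\infty)$ to a continuous function $w_0$. Since $w_\tau\to\hat\mu_t$ weakly, $w_0$ is the density of $\hat\mu_t$ on $(0,\infty)$.

\underline{Step 3: the local limit.} Let $E=\sqrt{2\lambda}$ and $\Delta=1/N$. Choose $t_N\to0$ so slowly that $N^2t_N\to\infty$ and $\nu_{t-t_N}(E+y/N)/N\to w_0(E)$ in probability, locally uniformly in $y$. Regard $t-t_N$ as the initial time. Then \textbf{H1} holds, and \textbf{H2} holds in probability with $\Lambda=w_0(E)\,dy$. We repeat the proof of \eqref{goal}. The estimates of Sect.~2 are deterministic and remain valid. The drift $f_i$ enters in three places.

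In Lemma~\ref{lem:sigma}, for $\eta\le\sqrt{t_N}$, the additional drift of $\eta G_s(E+\ii\eta)$ is at most $C\eta/(\tau+\eta^2)+C\eta\Phi_s$, by \eqref{Kbounded}. Its integral is negligible. So the lemma holds once the threshold $\theta^{1/4}$ is replaced by a sequence that tends to zero slowly enough. The later arguments use only that the threshold tends to zero.

In \eqref{dX}, for $g\ge0$, the additional drift of $X_s=\int g(N(y-E))\,d\nu_s(y)$ is at most $C(1+X_s)\tau^{-2/3}+C\Phi_s$, by \eqref{extra}. The integral of $\tau^{-2/3}$ is $3t_N^{1/3}\to0$. After multiplication by the corresponding integrating factor, the proof of Lemma~\ref{lem:drift} shows that $\sup_sX_s$ is tight. Hence this additional drift is negligible too.

Finally, the additional drift of $\sum_i\varphi(y_i)$ involves a tight number of particles, all within $o(1)$ of $E$. Each contributes $O(N)$ during a time $T/N^2$, so this term is also negligible.

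Thus $\sum_i\delta_{N(x_i(t)-E)}$ converges to the Poisson process of intensity $w_0(E)$. The change of variables $\lambda_i=x_i^2/2$ turns this intensity into $w_0(E)/E$, which is the density of $\mu_t$ at $\lambda$. The proof is complete.
\end{proof}

\appendix

\section{A lower bound on the relaxation time}

\begin{lemma}\label{lem:necessary}
Consider \eqref{DBM} with deterministic initial data and arbitrary $\beta>0$. If $\sum_i\delta_{(x_i(t)-E)/\Delta}$ converges to the Poisson process of intensity one, then $t/\Delta^2\to\infty$.
\end{lemma}

\begin{proof}
The drift in \eqref{DBM} is minus the gradient of a convex function on the Weyl chamber. Hence
\[
\Var\Psi(x(t))\le t\sup|\nabla\Psi|^2
\]
for bounded smooth $\Psi$. For convex potentials with Lipschitz gradient this is the local Poincar\'e inequality \cite[Sect.~4.7]{BGL}. It passes to the limit in the Yosida approximation by which the solution is constructed \cite{Cepa,CL}.

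Fix a nonzero $\psi\in C_c^\infty$ with $\psi\ge0$, so that $(\psi')^2\le C\psi$. For $A\ge1$, let $f=A^{-1}\psi(\cdot/A)$ and $\Psi=\exp(-\sum_if((x_i-E)/\Delta))$. Since $(f')^2\le CA^{-3}f$, we have $|\nabla\Psi|^2\le CA^{-3}\Delta^{-2}$. On the other hand, the variance of $\Psi$ converges to
\[
e^{-2\int(1-e^{-f})}\Big(e^{\int(1-e^{-f})^2}-1\Big)\ge\frac1{CA}.
\]
Therefore $\liminf t/\Delta^2\ge A^2/C$ for every $A$.
\end{proof}

\end{document}
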